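\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\spn}{\operatorname{span}}

\title{Power-Law Learning Curves of Bayesian Tensor Decomposition and the Determination of their Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor may have no best approximation of a given rank, and such tensors fill sets of positive volume. For them the usual $\lambda/n$ law of Bayesian learning does not apply. We prove that, for almost all of them, the excess generalization error of CP decomposition with a Gaussian prior is asymptotic to $cn^{-\gamma}$, and that the exponents $\gamma$ of this law are exactly the rational numbers in $(0,1)$. Every rational exponent below $1/3$ occurs on an open set of true tensors whose side lengths are logarithmic in its denominator. In particular, the learning curve is of order $n^{-2^{-k}}$ on an open set of tensors of size $7\times O(k)\times O(k)$.
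\end{abstract}

\section{Introduction}
CP decomposition is a basic tool for the analysis of multiway data \cite{KB}. It represents an $I\times J\times K$ tensor in the form
\[
T(w)=A\circ B\circ C=\sum_{h=1}^H a_h\otimes b_h\otimes c_h ,
\]
where $w=(A,B,C)\in\R^d$, $d=H(I+J+K)$, and $a_h,b_h,c_h$ are the columns of the factor matrices. Following Yoshida and Watanabe \cite{YW}, we consider the statistical model
\begin{equation}\label{model}
p(X|w)=(2\pi)^{-IJK/2}\exp\left(-\tfrac12\|X-T(w)\|^2\right).
\end{equation}

The generalization error $G_n$ is the Kullback--Leibler divergence from the true distribution to the Bayesian predictive distribution based on $n$ samples. Suppose that the prior has compact support containing an optimal parameter, and that the log density ratio has relatively finite variance. Then singular learning theory \cite{W09,W18} gives
\begin{equation}\label{classical}
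\E[G_n]=S+\frac{\lambda}{n}+o\left(\frac1n\right).
\end{equation}
Here $S$ is the approximation error of the model and $\lambda$ is the real log canonical threshold (RLCT), which is at most $d/2$ if the prior is positive at an optimal parameter. RLCTs have been computed, for example, for reduced rank regression \cite{AW} and factor analysis \cite{FA}. For \eqref{model}, an upper bound was obtained in \cite{YW} when the true tensor has rank at most $H$, and the removal of the assumptions was proposed there as a problem.

When the rank assumption is removed, tensors differ essentially from matrices. The set of tensors of rank at most $H$ is in general not closed, and an optimal parameter can fail to exist on an open set of true tensors \cite{dSL}. The fitted components then diverge. This degeneracy has been studied in numerical analysis and in statistics \cite{KDS,SDL,ZWH}, but to our knowledge its learning curve was unknown in every format. A rate different from $1/n$ was found in \cite{W10} for another model and another reason, namely the failure of the variance condition. That condition holds throughout this paper.

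We show that \eqref{classical} is replaced by a power law, and we determine which exponents occur. The hardest part is to show that exponentially small exponents occur on open sets, so that they survive perturbation of the true tensor. For this we describe all tensors of rank at most $H$ near a suitable limit point, and arrange that they form a thin cusp.

Three earlier ideas enter the proof. Perturbing a vanishing sum of rank-one terms is a classical device for border rank \cite{Sch}. Encoding equations by points and lines is due to von Staudt and Mn\"ev \cite{Mn,LV}; universality for exact tensor rank was proved by other means in \cite{Shi,SS}. Our bound on the denominator of the exponent is a degree argument like the one used for the order of approximation in \cite{LL}; see also \cite{GKO}.

Section 2 states the main theorem, and Section 3 proves it. Section 4 treats the smallest format, the tightness of the result, and other priors.

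\section{Settings and Main Result}
Let $X_1,\dots,X_n$ be independent samples from the normal density $q$ with identity covariance and an arbitrary mean $T_0\in\R^{I\times J\times K}$. The prior $\phi$ is the standard normal density on $\R^d$. The predictive distribution and its error are
\[
p^*(x|X^n)=\frac{\int p(x|w)\prod_ip(X_i|w)\,\phi(w)dw}{\int\prod_ip(X_i|w)\,\phi(w)dw},
\qquad G_n=KL(q\,\|\,p^*).
\]
Let $\M=\{T(w):w\in\R^d\}$, and put
\[
S=\inf_w\tfrac12\|T(w)-T_0\|^2,\qquad \K(w)=\tfrac12\|T(w)-T_0\|^2-S .
\]
Thus $T_0$ has a best approximation in $\M$ exactly when $\K$ has a zero.

\begin{definition}[Stable tensor]
The tensor $T_0$ is stable if there are a tensor $T_*$ and a constant $c_0$ such that $\|T(w)-T_*\|^2\le c_0\K(w)$ for all $w$.
\end{definition}

This is the condition of relatively finite variance for \eqref{model}. It makes $T_*$ the unique nearest point to $T_0$ in the closure of $\M$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. The accuracy attainable with components of bounded size is measured by
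\[
e(R)=\inf\{\K(w):\rho(w)\le R\},\qquad \rho(w)=\sum_h\|a_h\|\|b_h\|\|c_h\| .
\]

\begin{theorem}[Main Theorem]\label{main}\leavevmode
\begin{enumerate}[(a)]
\item Almost every tensor is stable, and so is every tensor in the closure of $\M$. Let $T_0$ be stable. If it has a best approximation in $\M$, then $\E[G_n]=S+O(n^{-1}\log n)$. Otherwise
\begin{equation}\label{law}
\E[G_n]=S+\frac{c}{n^{\gamma}}+o\left(\frac1{n^{\gamma}}\right),
\end{equation}
where $c>0$ and $\gamma\in(0,1)$ is rational with denominator at most $7\cdot6^d$. If $e(R)\asymp R^{-\theta}$ as $R\to\infty$, then $\gamma=3\theta/(3\theta+2)$.
\item For every rational $\gamma\in(0,1)$ there are $I,J,K,H$ and a tensor $T_0$ for which \eqref{law} holds with this $\gamma$ and with $S=0$.
\item Let $\gamma\in(0,1/3)$ be rational with denominator $b$. There are an integer $H\le C\log b$, where $C$ is an absolute constant, and a nonempty open set $\mathcal U\subset\R^{7\times H\times H}$ such that \eqref{law} holds with this $\gamma$ for the rank-$H$ model and every $T_0\in\mathcal U$.
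\end{enumerate}
\end{theorem}

\section{Proof of the Main Theorem}

\subsection{Preliminary}
We first reduce the learning curve to a minimization problem.

\begin{lemma}\label{stable}
Almost every $T_0$ is stable, as is every $T_0$ in the closure of $\M$.
\end{lemma}
\begin{proof}
In the second case take $T_*=T_0$. For the first, the function $\psi(X)=\sup_{T\in\M}\{\langle X,T\rangle-\|T\|^2/2\}$ is convex, and $0\le\psi(X)\le\|X\|^2/2$. By Alexandrov's theorem it has a second-order expansion at almost every $T_0$. At such a point there are $T_*$ and $C>0$ with
\[
\psi(T_0+Y)\le\psi(T_0)+\langle Y,T_*\rangle+C\|Y\|^2\qquad\text{for all }Y .
\]
Since $\K(w)=\psi(T_0)-\langle T_0,T(w)\rangle+\|T(w)\|^2/2$, we get $\K(w)\ge\langle Y,T(w)-T_*\rangle-C\|Y\|^2$. Take $Y=(T(w)-T_*)/(2C)$.
\end{proof}

\begin{lemma}\label{curve}
Let $T_0$ be stable and put $\Lambda(t)=\min_w\{t\K(w)+\|w\|^2/2\}$. If $\Lambda$ is bounded, then $\E[G_n]-S=O(n^{-1}\log n)$. If $\Lambda(t)=(a+o(1))t^\alpha$ with $a>0$ and $0<\alpha<1$, then $\E[G_n]-S=(a\alpha+o(1))n^{\alpha-1}$.
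\end{lemma}
\begin{proof}
Let $D=T(w)-T_*$, let $Z$ be a standard normal tensor, and define
\[
f(t)=-\log\int e^{-t\K}\phi\,dw,\qquad
F(t,\beta)=-\E\log\int e^{-\beta t\K+\sqrt t\langle Z,D\rangle}\phi\,dw .
\]
The ratio of $p(x|w)$ to the normal density with mean $T_*$ is $\exp(\langle x-T_0,D\rangle-\K)$. Therefore
\begin{equation}\label{incr}
\E[G_n]-S=F(n+1,1)-F(n,1).
\end{equation}
Stability gives $\sqrt t\,|\langle Z,D\rangle|\le\eta t\K+c_0\|Z\|^2/(4\eta)$. Hence, for $0<\eta<\beta$,
\begin{equation}\label{sand}
f((\beta-\eta)t)-C/\eta\le F(t,\beta)\le f((\beta+\eta)t)+C/\eta .
\end{equation}
Both \eqref{incr} and \eqref{sand} hold for any prior.

For the Gaussian prior we have $f(t)=\Lambda(t)+O(\log t)$. The lower bound follows by integrating
\[
t\K+\|w\|^2/2\ge(1-1/t)\Lambda(t)+\|w\|^2/(2t)
\]
in the exponent and using $\Lambda(t)\le t\K(0)$. For the upper bound, a minimizer has norm $O(t^{1/2})$, so the gradient of $t\K+\|w\|^2/2$ is $O(t^{7/2})$ within distance one of it. Restrict the integral to the ball of radius $t^{-4}$ about the minimizer.

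Let $k(t)=t^{-1}\partial_\beta F(t,1)\ge0$, which is the expected posterior mean of $\K$. The function $F$ is concave in $\beta$. Concavity and \eqref{sand} also hold before averaging over $Z$, with $C\|Z\|^2$ in place of $C$; this justifies differentiation under the expectation. If $\Lambda$ is bounded, then
\[
tk(t)\le2\{F(t,1)-F(t,1/2)\}=O(\log t).
\]
In the other case \eqref{sand} gives $t^{-\alpha}F(t,\beta)\to a\beta^\alpha$. Concavity implies convergence of the derivatives, so $k(t)=(a\alpha+o(1))t^{\alpha-1}$. Finally, differentiation in $t$, the Cauchy--Schwarz inequality and stability give
\[
|\partial_tF(t,1)-k(t)|\le\tfrac12\sqrt{IJK\,c_0\,k(t)/t}.
\]
Integrating over $[n,n+1]$ proves both statements.
\end{proof}

In all our constructions $K=H$. We regard a tensor $T$ as a list of $H$ matrices of size $I\times J$, its slices, and denote their span by $L(T)$. Suppose that the slices are independent. Then the decompositions of $T$ into $H$ terms correspond to the bases of $L(T)$ consisting of rank-one matrices. We call $a$ the left vector and $b$ the right vector of $a\otimes b$; they are defined up to scale. A rank-one matrix $P=a\otimes b$ in a space $L$ is \emph{rigid} if its tangent space $a\otimes\R^J+\R^I\otimes b$ meets $L$ only in $\R P$.

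\begin{lemma}\label{rigid}
Let $\bar T$ have independent slices, and let $T$ be near $\bar T$. Up to scale, every rank-one matrix in $L(T)$ is near one in $L(\bar T)$. If $\bar P$ is rigid in $L(\bar T)$, there is a rank-one matrix $P(T)$, analytic on a full neighborhood of $\bar T$, such that every rank-one matrix of $L(T)$ near $\bar P$ is a multiple of $P(T)$.
\end{lemma}
\begin{proof}
The first claim follows from compactness. For the second, normalize the rank-one matrices near $\bar P$ by fixing a nonzero entry. On this manifold the map $P\mapsto P\bmod L(T)$ has injective differential at $(\bar P,\bar T)$. Apply the implicit function theorem to $I+J-2$ independent components of this map.
\end{proof}

The next lemma supplies rigid matrices which are linearly dependent.

\begin{lemma}\label{gadget}
Let $\Pi$ be a five-dimensional space with basis $g_1,\dots,g_5$ and dual basis $\xi_1,\dots,\xi_5$. Let $a_h\in\Pi$ $(h\in M)$ be generic, where $|M|\ge16$. Let $(f_h)$ be a basis of $\R^M$, and put $b_i=-\sum_h\xi_i(a_h)f_h$. The matrices $a_h\otimes f_h$ and $g_i\otimes b_i$ have sum zero, and the following hold.
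\begin{enumerate}[(a)]
\item Suppose that a linear combination of them has all its columns in a subspace $U\subset\Pi$ with $\dim U\le3$. Then the terms whose left vector is not in $U$ all have the same coefficient.
\item Each of them is rigid in their span.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\Gamma\in\operatorname{End}(\Pi)$ satisfies $\Gamma a_h\in\R a_h+U$ for fifteen indices $h$. We claim that
\begin{equation}\label{star}
(\Gamma-c)\Pi\subset U\quad\text{for some scalar }c .
\end{equation}
Let $x_i$ and $l_i(x)$ be the coordinates of $x$ and $\Gamma x$ in $\Pi/U$, a space of dimension at least two. The quadratic forms $x_il_j-x_jl_i$ vanish at fifteen generic points, hence identically. Thus $l_i=cx_i$ for all $i$, which is \eqref{star}.

In the basis $(f_h)$, the matrix $Y=\sum c_ha_h\otimes f_h+\sum c_i'g_i\otimes b_i$ has columns $(c_h-\Gamma)a_h$, where $\Gamma g_i=c_i'g_i$. If they lie in $U$, then \eqref{star} gives $(c_i'-c)g_i\in U$ and $(c_h-c)a_h\in U$. This proves (a).

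If $Y$ is tangent at $a_h\otimes f_h$, apply the same argument to the columns other than the $h$-th, with $U=\R a_h$. All coefficients but $c_h$ are equal, so $Y$ is a multiple of $a_h\otimes f_h$. If $Y=g_i\otimes b'+a'\otimes b_i$, apply \eqref{star} to $\Gamma-a'\otimes\xi_i$ with $U=\R g_i$. Evaluation at $g_i$ gives $a'\in\R g_i$. Then (a) shows that $Y$ is a multiple of $g_i\otimes b_i$.
\end{proof}

\subsection{Preparing for Arbitrary Exponents}
We start from a Jordan block. By adding rigid matrices, we force at least $m$ real components to collide at a point of high contact.

\begin{lemma}\label{jordan}
Let $m\ge2$, let $r\ge2$ be even, and suppose that $N=m+r-1\ge16$. For a suitable format and $H$, there is a tensor $T_0$ in the closure of $\M$ with $e(R)\asymp R^{-2r/(m-1)}$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $e,e'$ and $f_0,\dots,f_{N-1}$ be the standard bases of $\R^2$ and $\R^N$. With $f_{-1}=f_N=0$, put
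\[
E_j=e\otimes f_j+e'\otimes f_{j-1},\qquad
P(s)=\sum_{j=0}^Ns^jE_j=(e+se')\otimes\sum_{j<N}s^jf_j .
\]
In $L_0=\spn(E_0,\dots,E_{N-1})$ the only rank-one matrices are the multiples of $E_0$. Indeed, a last nonzero coefficient $c_j$ with $j\ge1$ produces a minor $-c_j^2$.

For $m\le j<N$ take a separate copy $\Pi_j$ of the space in Lemma \ref{gadget}, with $|M|=N$, and a generic basis $(f^j_h)$ of $\R^N$. Write $E_j=\sum_he^j_h\otimes f^j_h$ with $e_h^j\in\R^2$. The $j$-th \emph{group} consists of the $N+5$ matrices
\[
(a^j_h+e^j_h)\otimes f^j_h,\quad g^j_i\otimes b^j_i\ \in\ \Big(\R^2\oplus\bigoplus_j\Pi_j\Big)\otimes\R^N .
\]
Its sum is $E_j$, and its $\Pi_j$-blocks are the matrices of Lemma \ref{gadget}. By genericity, $f_0$ and the right vectors of all group matrices are pairwise nonproportional. Let the slices of $T_0$ be $E_0,\dots,E_{m-1}$ and all group matrices, and let $H$ be their number. They are independent, by Lemma \ref{gadget}(a) with $U=0$ and the independence of the $E_j$. Put $L=L(T_0)\supset L_0$.

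\emph{Rank-one matrices of $L$.} Suppose that every $\Pi_j$-block of $Y\in L$ lies in $\Pi_j\otimes b$. By Lemma \ref{gadget}(a), $Y\in L_0+\R P$ if $b$ is the right vector of a group matrix $P$, and $Y\in L_0$ otherwise. It follows that, up to scale, the rank-one matrices in $L$ are $E_0$ and the $H-m$ group matrices.

A matrix $a\otimes b$ of group $j$ is rigid. Indeed, if $a\otimes b'+a'\otimes b\in L$, Lemma \ref{gadget}(b) applied to the $\Pi_j$-block gives $b'\in\R b$, and the classification just obtained applies.

Let $\mathcal T$ be the tangent space at $E_0$. The $\Pi_j$-blocks of elements of $\mathcal T+\R E_N$ lie in $\Pi_j\otimes f_0$, so $L\cap(\mathcal T+\R E_N)\subset L_0$. Inspecting the row of $e'$, we obtain
\begin{equation}\label{tang}
L\cap\mathcal T=\spn(E_0,E_1),\qquad E_N\notin L+\mathcal T .
\end{equation}

\emph{Lower bound.} Let $\delta=\|T-T_0\|$ be small. Consider the rank-one matrices near $E_0$ whose $(e,f_0)$ entry is $1$, and let $s$ be their $(e',f_0)$ entry. Identify the quotient by $L(T)$ with a fixed complement of $L$. By \eqref{tang}, there are $I+J-3$ linear forms on this complement which vanish on the class of $E_N$ and are independent on the image of $\mathcal T$. By the implicit function theorem they cut out a curve $P_T(s)$, analytic in $(T,s)$, with $P_{T_0}(s)=P(s)$. One more linear form, equal to $1$ on $E_N$, gives an analytic function $\psi_T(s)$ with $\psi_{T_0}(s)=s^N$. Every rank-one matrix of $L(T)$ near $E_0$ is a multiple of some $P_T(s)$ with $\psi_T(s)=0$.

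Now let $T=T(w)$. By Lemma \ref{rigid}, at most $H-m$ of the matrices $a_h\otimes b_h$ of this decomposition are, up to scale, near group matrices. The others correspond to at least $m$ distinct real zeros of $\psi_T$. For any $m$ of these zeros the divided difference of $\psi_T$ vanishes. We have $\psi_T^{(m-1)}(s)=(N!/r!)s^r+O(\delta)$, so the Hermite--Genocchi formula gives
\[
\int\Big(\sum_{i=1}^m\lambda_is_i\Big)^rd\lambda=O(\delta),
\]
where the integral is over the standard simplex. Since $r$ is even, the left side is the $r$-th power of a norm of $(s_1,\dots,s_m)$; compare \cite{Hu}. Hence all these zeros are $O(\delta^{1/r})$.

Choose a unit matrix $Y\in L(T)$ orthogonal to the $H-m$ matrices supplied by Lemma \ref{rigid} and to $\partial_s^jP_T(0)$ for $0\le j\le m-2$. These are $H-1$ conditions. By Taylor's formula,
\[
|\langle Y,a_h\otimes b_h\rangle|\lesssim\delta^{(m-1)/r}\|a_h\|\|b_h\|\qquad\text{for all }h .
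\]
The contraction of $T$ with $Y$ has norm bounded below, because the slices are uniformly independent. Thus $1\lesssim\rho(w)\delta^{(m-1)/r}$.

\emph{Upper bound.} Put $s_i=i\tau$ for $1\le i\le m$ and small $\tau>0$. Let $\sum_{j<m}q_js^j$ interpolate $s^N$ at these points. Then $q_j=O(\tau^{N-j})=O(\tau^r)$. Replace the slice $E_j$ by $E_j+q_jE_N$ for $j<m$, so that $\delta\lesssim\tau^r$. We have
\[
\sum_{j<m}s_i^j(E_j+q_jE_N)=P(s_i)-\sum_{m\le j<N}s_i^jE_j .
\]
Inverting the Vandermonde matrix expresses the new slices through the $P(s_i)$ and the group matrices, with coefficients $O(\tau^{1-m})$. This is a decomposition with $H$ terms and $\rho\lesssim\tau^{1-m}$. In particular $S=0$ and $\K=\delta^2/2$, and the two bounds prove the lemma.
\end{proof}

\subsection{Preparing for Open Sets of Tensors}
All sets in this subsection are germs at a base point, which need not belong to the set. Base values carry a bar. We call $\mathcal A$ a \emph{cylinder over} $\mathcal B$ if, for some $e\ge0$, there are mutually inverse bijections between $\mathcal A$ and $\mathcal B\times\R^e$ which extend to base-point-preserving analytic maps on full neighborhoods in the ambient spaces. This relation is transitive. We pass from tensors to arrangements of subspaces, then to plane configurations, and then to polynomial equations.

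An \emph{arrangement} consists of finitely many distinct points $[\bar a_h]\in\mathbb P(\R^7)$ and five-dimensional subspaces $\bar\Pi_k\subset\R^7$, any two of which meet in dimension three. Put $M_k=\{h:\bar a_h\in\bar\Pi_k\}$. For nearby points and subspaces, choose analytically representatives $a_h$ and equations $\pi_k:\R^7\to\R^2$. Given base values $\bar u_{kh}\in\R^2$ and $\bar\epsilon_k=0$, define
\[
\mathcal D=\{([a_h],\Pi_k,\epsilon_k,u_{kh}):\ \pi_k(a_h)=\epsilon_ku_{kh}\ (h\in M_k),\ \epsilon_k\ne0\}.
\]
Other choices of representatives and equations only multiply each $u_{kh}$ by an invertible analytic matrix.

\begin{lemma}\label{local}
Consider an arrangement with $n_1$ points and $n_2\ge1$ subspaces, and put $H=n_1+21n_2$. There is a tensor $\bar T\in\R^{7\times H\times H}$ at which $\M$ is a cylinder over $\mathcal D$. Every decomposition of a tensor in this germ has $\rho\asymp1/\min_k|\epsilon_k|$.
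\end{lemma}
\begin{proof}
Add sixteen generic points of each $\bar\Pi_k$ to the arrangement. We call them private, and the old points ordinary. This replaces $\mathcal D$ by a cylinder over it. Choose also a generic basis $\bar g_{k1},\dots,\bar g_{k5}$ of $\bar\Pi_k$.

\emph{Parametrization.} Let $a_h$ and $g_{ki}$ vary in affine charts of $\mathbb P(\R^7)$, with $\Pi_k=\spn_i(g_{ki})$. Take for $\pi_k$ the projection along $\Pi_k$ onto a fixed complement, so that
\[
a=\sum_i\xi_{ki}(a)g_{ki}+\pi_k(a)\qquad(a\in\R^7).
\]
By genericity $\xi_{ki}(a_h)\ne0$ for $h\in M_k$. Index the coordinates of $\R^H$ by the points $h$ and the pairs $(k,i)$. Let $(f_h,\beta_{ki})$ be a basis near the standard one, and let $c_{kh}$ $(h\in M_k)$ be numbers near $1$. Fix $h_k\in M_k$. We require that $c_{kh_k}=1$, that $(f_h)_h=1$, and that
\begin{equation}\label{gauge}
(\beta_{k5})_{(k,5)}=1,\qquad(\beta_{k5})_h=0\ \ (h\in M_k),\qquad(\beta_{ki})_{h_k}=0\ \ (i\le4).
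\end{equation}
Put
\[
b_{ki}=\epsilon_k\beta_{ki}-\sum_{h\in M_k}c_{kh}\xi_{ki}(a_h)f_h,\qquad
V_k=\sum_ig_{ki}\otimes\beta_{ki}+\sum_{h\in M_k}c_{kh}u_{kh}\otimes f_h ,
\]
and $P_h=a_h\otimes f_h$, $P_{ki}=g_{ki}\otimes b_{ki}$. On $\mathcal D$, and at its base point,
\begin{equation}\label{rel}
\sum_{h\in M_k}c_{kh}P_h+\sum_{i=1}^5P_{ki}=\epsilon_kV_k .
\end{equation}
Form a tensor by applying an $H\times H$ matrix near the identity to the list of slices $P_h$, $P_{ki}$ $(i\le4)$, $V_k$. This defines an analytic map $\Psi$ on a neighborhood of the base point of $\mathcal D\times\R^e$. Let $\bar T$ be its base value and $\bar L=L(\bar T)$. By \eqref{rel}, $\Psi$ maps $\mathcal D\times\R^e$ into $\M$.

\emph{The space $\bar L$.} In this step everything is evaluated at the base point. Let group $k$ consist of the five $P_{ki}$ and the sixteen $P_h$ private to $k$. Restricted to the private columns of $k$, they are the matrices of Lemma \ref{gadget}, while all other $P$'s vanish there. Suppose that these columns of a combination of the $P$'s lie in $U\subset\Pi_k$, with $\dim U\le3$. By subtracting a multiple of \eqref{rel}, we can then remove all terms of group $k$ whose left vector is outside $U$, without changing the other groups. We call this \emph{reduction}. Reduction with $U=0$ shows that \eqref{rel} generates all relations among the $P$'s. Only $V_k$ uses the columns $(k,i)$. Hence the slices of $\bar T$ are independent, and an element of $\bar L$ involving some $V_k$ has rank at least five.

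If $Y\in\bar L$ has rank one and left vector $a$, reduce every group with $U=\R a\cap\Pi_k$. The left vectors of the $P$'s are pairwise nonproportional, so $Y$ is a multiple of one of the $H$ matrices $P_h,P_{ki}$. The same argument, ignoring column $h$, shows that an ordinary $P_h$ is rigid. If $a\otimes b$ belongs to group $k$ and $a\otimes b'+a'\otimes b\in\bar L$, then the private columns of $k$ show that $a'\in\Pi_k$. Lemma \ref{gadget}(b) now gives $a'\in\R a$. So these matrices are rigid as well.

Next, suppose that all columns of $Y\in\bar L$ outside $M_k$ lie in $\Pi_k$. For $l\ne k$, the columns $(l,i)$ show that $V_l$ does not occur in $Y$. After subtracting a multiple of $V_k$, reduction with $U=\Pi_k\cap\Pi_l$ removes all of group $l$. An ordinary $P_h$ with $h\notin M_k$ cannot remain, because $a_h\notin\Pi_k$. Therefore
\begin{equation}\label{ident}
Y\in\spn\{P_h\ (h\in M_k),\ P_{k1},\dots,P_{k4},\ V_k\}.
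\end{equation}

\emph{The inverse map.} For all $T$ near $\bar T$, Lemma \ref{rigid} gives analytic matrices $P_h(T)$ and $P_{ki}(T)$. Their factors define analytic functions $a_h,f_h,g_{ki}$, and hence $\xi_{ki},\pi_k$. If $T\in\M$, these $H$ matrices form the only rank-one basis of $L(T)$, up to order and scale.

Let $\xi_{ki}$ and $\pi_k$ act on the left factor of a matrix, and consider the following linear system for $Y\in L(T)$:
\begin{enumerate}[(i)]
\item the rows of $\pi_kY$ lie in $\spn\{f_h:h\in M_k\}$;
\item the vectors $\beta_{ki}=\xi_{ki}Y$ satisfy the $|M_k|+5$ equations \eqref{gauge}.
\end{enumerate}
At $\bar T$ the homogeneous system has only the zero solution. Indeed, (i) implies \eqref{ident}. The conditions on $\beta_{k5}$ then remove $V_k$ and the $P_h$, and the remaining conditions remove the $P_{ki}$. Thus the least-squares solution $V_k(T)$ is unique and analytic near $\bar T$, and $V_k(\bar T)=\bar V_k$.

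Set $\beta_{ki}=\xi_{ki}V_k(T)$. Expand the right vector of $P_{k5}(T)$ in the basis $(f,\beta)$, scaled so that the coefficient of $f_{h_k}$ is $-\xi_{k5}(a_{h_k})$. Define $\epsilon_k$ as the coefficient of $\beta_{k5}$, and define $-c_{kh}\xi_{k5}(a_h)$ as that of $f_h$. Define $c_{kh}u_{kh}$ as the coefficient of $f_h$ in $\pi_kV_k(T)$. All these functions of $T$ are analytic and have the correct base values.

Let $T\in\M$. The span of the $P_h(T)$, $h\in M_k$, and the five $P_{ki}(T)$ satisfies (i) and has dimension $|M_k|+5$. The functionals in (ii) are injective on it, so it contains an exact solution:
\[
V_k(T)=\sum_{h\in M_k}\tilde c_h\,a_h\otimes f_h+\sum_ig_{ki}\otimes\tilde b_i ,
\]
where $\tilde b_i$ is a multiple of the right vector of $P_{ki}(T)$. Applying $\xi_{ki}$ gives $\tilde b_i=\beta_{ki}-\sum_h\tilde c_h\xi_{ki}(a_h)f_h\neq0$. Hence $\epsilon_k\ne0$, $\tilde c_h=c_{kh}/\epsilon_k$ and $\tilde b_i=b_{ki}/\epsilon_k$. Applying $\pi_k$ gives $\pi_k(a_h)=\epsilon_ku_{kh}$. Finally, the $H\times H$ matrix acting on the slices is recovered analytically by least squares.

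We have constructed an analytic map $\chi$ which sends $\M$ into $\mathcal D\times\R^e$ and satisfies $\Psi\circ\chi=\mathrm{id}$ on $\M$. The uniqueness at each step gives $\chi\circ\Psi=\mathrm{id}$ on $\mathcal D\times\R^e$. The estimate for $\rho$ follows by dividing \eqref{rel} by $\epsilon_k$.
\end{proof}

Now take finitely many distinct points $[\bar x_h]$ and distinct lines $\ell=\{\bar\lambda_\ell=0\}$ in $\mathbb P(\R^3)$, with at least two of the points on each line. Write $h\in\ell$ if $\bar\lambda_\ell(\bar x_h)=0$. Given base values $\bar u_{\ell h}\in\R$ and $\bar\epsilon=0$, define in affine charts
\[
\mathcal E=\{(x_h,\lambda_\ell,\epsilon,u_{\ell h}):\ \lambda_\ell(x_h)=\epsilon u_{\ell h}\ (h\in\ell),\ \epsilon\ne0\}.
\]
Here all incidences share a single $\epsilon$.

\begin{lemma}\label{planar}
There is an arrangement, of size linear in the number of points and lines, for which $\mathcal D$ is a cylinder over $\mathcal E$ and $|\epsilon_k|\asymp|\epsilon|$ for all $k$.
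\end{lemma}
\begin{proof}
Add two generic points $q_0(\ell),q_1(\ell)$ to each line. This replaces $\mathcal E$ by a cylinder over it. Write vectors of $\R^7$ as $(x,z)$, with $x\in\R^3$ and $z=(z_0,z_1)\in\R^2\times\R^2$. Take the points $(\bar x_h,0)$ and the subspaces
\[
\bar\Pi_0=\{z_0=0\},\qquad\bar\Pi_1=\{z_1=0\},\qquad\bar\Pi_\ell=\{\bar\lambda_\ell(x)=\bar\mu'_\ell(z)=0\},
\]
where the linear forms $\bar\mu'_\ell$ are generic. Any two of these subspaces meet in dimension three.

Every pair near $(\bar\Pi_0,\bar\Pi_1)$ is carried to that pair by an element of $GL_7$ depending analytically on it. Splitting off a Euclidean factor, we may therefore fix $\Pi_0$ and $\Pi_1$. Their incidences say that $a_h=(x_h,z_h)$ with $z_h=(\epsilon_0u_{0h},\epsilon_1u_{1h})$. The incidences of $\Pi_\ell$ are
\begin{align}
\lambda_\ell(x_h)+\mu_\ell(z_h)&=\epsilon_\ell v_{\ell h},\label{in1}\\
\lambda'_\ell(x_h)+\mu'_\ell(z_h)&=\epsilon_\ell v'_{\ell h},\label{in2}
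\end{align}
with $\bar\mu_\ell=0$ and $\bar\lambda'_\ell=0$. We use the chart of the Grassmannian in which $\lambda_\ell(\nu)=\mu'_\ell(\nu')=1$ and $\lambda'_\ell(\nu)=\mu_\ell(\nu')=0$, for suitable fixed vectors $\nu,\nu'$ depending on $\ell$. Choose base values with $\bar v_{\ell h}=\bar u_{\ell h}$ and
\[
\bar v'_{\ell q_0}=\bar v'_{\ell q_1}=\bar\mu'_\ell(\bar u_{0q_0},0)=\bar\mu'_\ell(0,\bar u_{1q_1})=1 .
\]
All other $\bar v'_{\ell h},\bar u_{0h},\bar u_{1h}$ are zero.

The equations \eqref{in2} at two old points $h_1,h_2\in\ell$ determine $\lambda_\ell'$. For any other $h\in\ell$ write $x_h\equiv\alpha_1x_{h_1}+\alpha_2x_{h_2}\pmod{\nu}$, where $\alpha_1,\alpha_2$ are analytic. For a family $(\varphi_h)$ put $\partial\varphi_h=\varphi_h-\alpha_1\varphi_{h_1}-\alpha_2\varphi_{h_2}$. The remaining equations \eqref{in2} become
\begin{equation}\label{link}
\epsilon_\ell\,\partial v'_{\ell h}=\mu'_\ell(\epsilon_0\,\partial u_{0h},\ \epsilon_1\,\partial u_{1h}).
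\end{equation}
For $h=q_0,q_1$ this is a homogeneous linear system in $(\epsilon_\ell,\epsilon_0,\epsilon_1)$. Its coefficient matrix is analytic, with rows $(1,-1,0)$ and $(1,0,-1)$ at the base point. So every ratio $r_k=\epsilon_k/\epsilon_0$ is the restriction of an analytic function with base value $1$.

We may therefore adjoin the $r_k$ as coordinates, and put $\epsilon=\epsilon_0$. After division by $\epsilon$, each equation \eqref{link} is solved analytically for $v'_{\ell h}$, in agreement with the base values. Only \eqref{in1} remains. It is the equation of $\mathcal E$ after the coordinate change $u_{\ell h}=r_\ell v_{\ell h}-\mu_\ell(u_{0h},r_1u_{1h})$.
\end{proof}

\begin{lemma}\label{staudt}
Let at most $\sigma$ polynomials $Q_j(y)$ be computed from at most $\sigma$ variables by at most $\sigma$ additions, subtractions and multiplications, without constants. Given base values $\bar u_j\in\R$, $\bar y=0$, $\bar\epsilon=0$, put
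\[
\mathcal C=\{(y,\epsilon,u):\ Q_j(y)=\epsilon u_j\text{ for all }j,\ \epsilon\ne0\}.
\]
There is a configuration of $O(\sigma)$ points and lines for which $\mathcal E$ is a cylinder over $\mathcal C$, with the same $\epsilon$.
\end{lemma}
\begin{proof}
Introduce a variable $y'$ for each operation $y_i*y_l$, with the equation $y'-y_i*y_l=\epsilon u'$ and $\bar u'=0$, and replace $Q_j$ by the corresponding variable. Eliminating the new variables only shifts each $u_j$ by a polynomial which vanishes when all $u'$ do. Thus we may assume that each $Q_j$ is a sum of at most three signed monomials of degree one or two.

We must keep the points of the configuration distinct. Substitute $y_i=t_i-t_i'-t_i''$ and expand $Q_j=Q_j^+-Q_j^-$, where $Q_j^\pm$ are nonempty sums of boundedly many monomials. Take two further variables $\tau_j,\tau_j'$ for each $j$. We call all the $t$'s and $\tau$'s inputs. Give $t_i',t_i'',\tau_j,\tau_j'$ positive, algebraically independent base values, and let $\bar t_i=\bar t_i'+\bar t_i''$. List $0,1,\infty$, the inputs, each quadratic monomial that occurs, and the successive partial sums of
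\begin{equation}\label{chains}
\tau_j+Q_j^++\tau_j'\qquad\text{and}\qquad\tau_j'+Q_j^-+\tau_j .
\end{equation}
The base values in this list are distinct, except that the two totals in \eqref{chains} agree. For the monomials this follows from unique factorization. The partial sums increase along each chain, and different chains are distinguished by the $\tau$'s they contain.

Regard these values as slopes, that is, as points on the line at infinity. For each addition or multiplication of two slopes $a,b$, take a quadrangle $P_1P_2P_3P_4$ with its six sides:
\[
\begin{array}{c|c}
P_1,\ P_2,\ P_3,\ P_4&\text{slopes of sides }12,\ 13,\ 23,\ 14,\ 34,\ 24\\\hline
(0,0),\ (1,a),\ (1,0),\ (0,-b)&a,\ 0,\ \infty,\ \infty,\ b,\ a+b\\
(1,0),\ (0,-a),\ (0,-1),\ (1/b,0)&a,\ 1,\ \infty,\ 0,\ b,\ ab
\end{array}
\]
No three vertices are collinear, since $a,b\notin\{0,1\}$. The first five slopes determine the quadrangle up to translation and dilation, so they determine the sixth. Translate the quadrangles generically. The configuration consists of the line at infinity, the slopes, the vertices and the sides. Each side contains exactly two vertices and one slope, so there is no unintended incidence.

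Order the elements by starting with the line at infinity, the slopes $0,1,\infty$ and the inputs. For each operation, continue with $P_1$, side $12$, $P_2$, sides $13$ and $23$, $P_3$, sides $14$ and $34$, $P_4$, side $24$, and the new slope. Every element is incident to at most two earlier ones, with one exception for each $j$. The last side in the second chain of \eqref{chains} also passes through the total of the first chain. Call this the $j$-th closing incidence.

By this triangular structure, the functions $\lambda_\ell(x_h)$ of the nonclosing incidences have independent differentials. On their common zero manifold, define slopes by cross ratios with $0,1,\infty$. There the inputs are independent, so $y$ is part of a coordinate system. The function of the $j$-th closing incidence is there a unit $U_j$ times the difference of the totals, which is $Q_j(y)$. Extend these coordinates to a full neighborhood, using the nonclosing functions as the remaining coordinates. The closing function then differs from $U_jQ_j(y)$ by an analytic combination of the nonclosing functions.

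On $\mathcal E$ the nonclosing functions equal $\epsilon u_{\ell h}$ and can be eliminated. If $v_j$ denotes the $u$-variable of the $j$-th closing incidence, its equation becomes
\[
U_jQ_j(y)=\epsilon\Big(v_j-\sum_{\text{nonclosing}}A_{j\ell h}u_{\ell h}\Big)
\]
with analytic coefficients $A_{j\ell h}$. Give the nonclosing $u_{\ell h}$ base value zero, and let $\bar v_j=\bar U_j\bar u_j$. Replacing the coordinate $v_j$ by the bracket divided by $U_j$ finishes the proof.
\end{proof}

It remains to choose equations for a cusp of prescribed sharpness.

\begin{lemma}\label{cusp}
Let $\kappa>3$ be rational, with numerator and denominator at most $b$. There is a system $\mathcal C$ as in Lemma \ref{staudt}, with $\sigma=O(\log b)$ and a distinguished variable $y_1$, having the following properties.
\begin{enumerate}[(a)]
\item On $\mathcal C$ we have $y_1>0$, $\|y\|\lesssim y_1$ and $|\epsilon|\lesssim y_1^\kappa$.
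\item For every $u$ near $\bar u$ and every small $s>0$, there is $(y,\epsilon,u)\in\mathcal C$ with $y_1=s$ and $\epsilon\asymp s^\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\kappa=N+2x_0$ with an integer $N\ge1$ and $x_0\in(1,3/2]$. We need a set $\mathcal X\subset[1,3/2]$ of size $O(\log b)$, containing $1,x_0,3/2$, in which every interior element $x$ is the midpoint of two elements $x'<x''$. This is trivial if $x_0=3/2$. Otherwise we use the binary construction of geometric means \cite{BN}.

Put positive integer masses of size $O(b)$ at $1$ and $3/2$, with barycenter $x_0$. Add mass at $x_0$ to raise the total to the next power of two, and split the three masses according to their binary digits. As long as several pieces remain, the lightest mass occurs at least twice; merge two such pieces at their midpoint. Let $\mathcal X$ be the set of all positions used. Each new position arises as a midpoint of distinct positions. So does $x_0$, because a piece starting at $1$ ends there.

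Take variables $y_x$ $(x\in\mathcal X)$ and the polynomials
\[
Q_*=y_1^Ny_{x_0}^2,\qquad Q_{3/2}=y_{3/2}^2-y_1^3,\qquad Q_x=y_x^2-y_{x'}y_{x''}\quad(1<x<3/2),
\]
with $\bar u_*=1$ and $\bar u_x=0$. Repeated squaring gives $\sigma=O(\log b)$. If $y_x$ is given weight $x$, then $Q_*$ has weight $\kappa$, and $Q_x$ has weight $2x\le3<\kappa$.

On $\mathcal C$, put $s=\max_x|y_x|^{1/x}>0$ and $\eta_x=y_x/s^x$. The equation for $Q_*$ gives $|\epsilon|\lesssim s^\kappa$. Thus every limit point of $\eta$ as $s\to0$ satisfies $\max|\eta_x|=1$ and $Q_x(\eta)=0$ for all $x\ne1$. These equations force the smallest $x$ with $|\eta_x|=1$ to be $1$, and then $\eta_1^3=\eta_{3/2}^2$ gives $\eta_1=1$. Hence $y_1/s\to1$, which proves (a).

For (b), put $y_x=s^x\eta_x$ with $\eta_1=1$, and $\epsilon=Q_*(y)/u_*$. The equations become
\[
Q_x(\eta)=s^{\kappa-2x}\eta_{x_0}^2u_x/u_*\qquad(x\ne1).
\]
At $s=0$ they have the solution $\eta\equiv1$. A vector $\zeta$ in the kernel of the Jacobian there satisfies $\zeta_1=\zeta_{3/2}=0$ and $2\zeta_x=\zeta_{x'}+\zeta_{x''}$. It vanishes by the maximum principle. The implicit function theorem, with continuous dependence on $s\ge0$ and $u$, gives solutions with $\eta\to1$.
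\end{proof}

\subsection{Proof of Main Theorem}
\begin{proof}
\textbf{Step 1: the power law.} Stability is Lemma \ref{stable}. If $\K$ has a zero, then $\Lambda$ is bounded and Lemma \ref{curve} applies. Suppose that it has none. Then $\Lambda(t)\to\infty$, since otherwise the minimizers would be bounded and would accumulate at a zero. Also $\Lambda(t)/t\to0$, since $\inf\K=0$. The function $\Lambda$ is semialgebraic, so it has a Puiseux expansion at infinity \cite{BCR}. Hence $\Lambda(t)=(a+o(1))t^\alpha$ with $a>0$ and rational $\alpha\in(0,1)$. Lemma \ref{curve} gives \eqref{law} with $\gamma=1-\alpha$ and $c=a\alpha$.

The graph of $\Lambda$ lies in the projection to the $(t,z)$-plane of the complex variety
\[
t\nabla\K(w)+w=0,\qquad z=t\K(w)+\tfrac12\textstyle\sum_iw_i^2 .
\]
By B\'ezout's inequality, the degrees of its components sum to at most $7\cdot6^d$, and linear projection does not increase degree \cite{He}. A polynomial has finitely many critical values, so the projection has dimension at most one. Thus a nonzero polynomial of degree at most $7\cdot6^d$ vanishes at $(t,\Lambda(t))$ for large $t$. Two of its monomials $t^iz^j$ must have the same order $i+\alpha j$, which bounds the denominator of $\alpha$.

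By the inequality of arithmetic and geometric means, $\|w\|^2\gtrsim\rho(w)^{2/3}$. After balancing the three factors of each term, the two sides are comparable. If $e(R)\asymp R^{-\theta}$, then $\K$ has no zero and
\[
\Lambda(t)\asymp\min_{R\ge1}\,(tR^{-\theta}+R^{2/3})\asymp t^{2/(3\theta+2)} .
\]
This completes (a).

\textbf{Step 2: all rational exponents.} Given a rational $\gamma\in(0,1)$, the number $\theta=2\gamma/(3-3\gamma)$ can be written as $2r/(m-1)$ with $m,r$ as in Lemma \ref{jordan}. That lemma and (a) prove (b).

\textbf{Step 3: open sets.} Let $\gamma<1/3$ and put $\kappa=3(1-\gamma)/(2\gamma)>3$. Lemmas \ref{local}--\ref{cusp} give $H=O(\log b)$ and a tensor $\bar T\in\R^{7\times H\times H}$ at which $\M$ is a cylinder over the cusp $\mathcal C$, with $\rho\asymp1/|\epsilon|$. Denote the two analytic maps by $\Psi(y,\epsilon,z)$ and $\chi$, where $z$ collects $u$ and the Euclidean coordinates.

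By Lemma \ref{cusp}, every point $(0,0,z)$ near the base point is a limit of points of $\mathcal C\times\R^e$. Hence $\chi(\Psi(0,0,z))=(0,0,z)$. It follows that $\Sigma=\{\Psi(0,0,z)\}$ is an analytic submanifold contained in the closure of $\M$. The function $s=y_1\circ\chi$ is analytic near $\bar T$ and vanishes on $\Sigma$. By Lemma \ref{cusp}(a), for $T=T(w)$ in a small ball $\mathcal B$ about $\bar T$,
\begin{equation}\label{thin}
s(T)>0,\qquad\operatorname{dist}(T,\Sigma)\lesssim s(T),\qquad\rho(w)\gtrsim s(T)^{-\kappa}.
\end{equation}

Fix small $\eta,\tau>0$, and let $\mathcal U$ be the set of all tensors
\[
T_0=T_*-\tau\,(\nabla s(T_*)+Y),
\]
where $T_*\in\Sigma$, $\|T_*-\bar T\|<\eta$, and $Y$ is normal to $\Sigma$ at $T_*$ with $\|Y\|<\eta$. Since $\nabla s$ is normal to $\Sigma$, the tubular neighborhood theorem shows that $\mathcal U$ is open.

Let $T_0\in\mathcal U$, $T\in\M\cap\mathcal B$ and $D=T-T_*$. Taylor's formula gives $\langle\nabla s(T_*),D\rangle=s(T)+O(\|D\|^2)$. By \eqref{thin}, the component of $D$ normal to $\Sigma$ at $T_*$ is $O(s(T)+\|D\|^2)$. The constants here do not depend on $\eta$ or $\tau$. If these are small enough, then
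\begin{align}
\tfrac12\|T-T_0\|^2-\tfrac12\|T_*-T_0\|^2
&=\tfrac12\|D\|^2+\tau\langle\nabla s(T_*)+Y,D\rangle\notag\\
&\asymp\|D\|^2+\tau s(T).\label{excess}
\end{align}
For $T\notin\mathcal B$, the norm $\|D\|$ is bounded below, so the left side is at least $\|D\|^2/4$ when $\tau$ is small. Thus $T_*$ is the nearest point to $T_0$ in the closure of $\M$, the left side of \eqref{excess} is $\K$, and $T_0$ is stable.

By \eqref{thin} and \eqref{excess}, $e(R)\gtrsim R^{-1/\kappa}$. Conversely, keep $z$ at its value for $T_*$ and use the points of Lemma \ref{cusp}(b). They have $\|D\|\lesssim s$, $\K\lesssim s$ and $\rho\asymp s^{-\kappa}$. Hence $e(R)\asymp R^{-1/\kappa}$. By (a) the exponent is $3/(3+2\kappa)=\gamma$, which proves (c).
\end{proof}

\section{Discussion}
\subsection{An Example and Tightness of the Result}
The power law already appears for $I=J=K=H=2$, the smallest model in the experiments of \cite{YW}. A standard normal $2\times2\times2$ tensor has real rank three with probability $1-\pi/4$ \cite{Be}.

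\begin{corollary}
Let $I=J=K=H=2$. For almost every $T_0$ of rank three, \eqref{law} holds with $\gamma=3/4$.
\end{corollary}
\begin{proof}
Let $\Delta(T)$ be the discriminant of the binary quadratic form $\det(x_1T_1+x_2T_2)$, where $T_1,T_2$ are the slices. We use the following facts from \cite{dSL}. The closure of $\M$ is $\{\Delta\ge0\}$. No tensor of rank three has a best approximation in $\M$. A limit point of $\M$ outside $\M$ has independent slices, and its binary form is nonzero with a double root.

Let $T_0$ be stable with $\Delta(T_0)<0$. Then $T_*$ is such a limit point, so $\nabla\Delta(T_*)\ne0$ and $T_0=T_*-\tau\nabla\Delta(T_*)$ with $\tau>0$. For $T\in\M$ near $T_*$, the two rank-one directions in $L(T)$ make an angle $\asymp\Delta^{1/2}$, so $\rho\asymp\Delta^{-1/2}$. Also $\K=\tau\Delta+O(\|T-T_*\|^2)$. Stability gives $\Delta\lesssim\K$, and $\K\asymp\Delta$ on the inner normal ray at $T_*$. Hence $\theta=2$.
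\end{proof}

Taking $\gamma=2^{-k}$ in Theorem \ref{main}(c) gives exponents $2^{-\Omega(H)}$ on open sets, for infinitely many $H$. By part (a), every exponent in the format $7\times H\times H$ is at least $2^{-O(H^2)}$. So the smallest exponent is singly exponential in the size of the model.

Priors with heavier tails do not restore the classical bound $\lambda\le d/2$.

\begin{corollary}
Let $\mathcal U$ be the open set constructed for $\gamma=2^{-k}$, $k\ge2$, so that $d=O(k^2)$. For every $T_0\in\mathcal U$ and every prior with a finite moment of order $a>0$,
\[
\limsup_{n\to\infty}\,n\,(\E[G_n]-S)\ge a\,(2^k-1)/2 .
\]
\end{corollary}
\begin{proof}
We have $\rho(w)\le\|w\|^3$ and $e(R)\asymp R^{-\theta}$, where $1/(3\theta)=(2^k-1)/2$. For large $r$, Markov's inequality gives
\[
e^{-f(t)}\le Cr^{-a}+\exp(-c\,t\,r^{-3\theta}).
\]
Take $r=t^{(1-\eta)/(3\theta)}$. By \eqref{sand}, $F(n,1)\ge\frac{(1-\eta)a}{3\theta}\log n-O(1)$. Now sum \eqref{incr} and let $\eta\to0$.
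\end{proof}

\subsection{Future Study}
We have not determined all the exponents which occur on open sets. They include $3/4$ and every rational number in $(0,1/3)$, and we do not know whether any exceeds $3/4$. The open sets in Theorem \ref{main}(c) may be very small, so it would also be useful to know the typical exponent of a large random tensor.

\section{Conclusion}
When a stable tensor has no best low-rank approximation, its Bayesian learning curve under a Gaussian prior is a power law, governed by the speed at which the components diverge. The possible exponents are all the rational numbers in $(0,1)$, and exponentially small ones occur on open sets of true tensors.

\begin{thebibliography}{99}
\bibitem{KB} T. G. Kolda and B. W. Bader, Tensor decompositions and applications, \emph{SIAM Review} 51 (2009).
\bibitem{YW} N. Yoshida and S. Watanabe, Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference, arXiv:2303.05731.
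\bibitem{W09} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{W18} S. Watanabe, \emph{Mathematical Theory of Bayesian Statistics}, CRC Press, 2018.
\bibitem{AW} M. Aoyagi and S. Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, \emph{Neural Networks} 18 (2005).
\bibitem{FA} M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant and D. Windisch, Singular learning theory for factor analysis, arXiv:2511.15419.
\bibitem{dSL} V. de Silva and L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008).
\bibitem{KDS} W. P. Krijnen, T. K. Dijkstra and A. Stegeman, On the non-existence of optimal solutions and the occurrence of ``degeneracy'' in the Candecomp/Parafac model, \emph{Psychometrika} 73 (2008).
\bibitem{SDL} A. Stegeman and L. De Lathauwer, Are diverging CP components always nearly proportional?, arXiv:1110.1988.
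\bibitem{ZWH} Y. Zhou, R. K. W. Wong and K. He, CP degeneracy in tensor regression, arXiv:2010.13568.
\bibitem{W10} S. Watanabe, Asymptotic learning curve and renormalizable condition in statistical learning theory, \emph{J. Phys. Conf. Ser.} 233 (2010).
\bibitem{Sch} A. Sch\"onhage, Partial and total matrix multiplication, \emph{SIAM J. Comput.} 10 (1981).
\bibitem{Mn} N. E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, \emph{Lecture Notes in Math.} 1346 (1988).
\bibitem{LV} S. H. Lee and R. Vakil, Mn\"ev--Sturmfels universality for schemes, \emph{Clay Math. Proc.} 18 (2013).
\bibitem{Shi} Y. Shitov, How hard is the tensor rank?, arXiv:1611.01559.
\bibitem{SS} M. Schaefer and D. \v{S}tefankovi\v{c}, The complexity of tensor rank, arXiv:1612.04338.
\bibitem{LL} T. Lehmkuhl and T. Lickteig, On the order of approximation in approximative triadic decompositions of tensors, \emph{Theoret. Comput. Sci.} 66 (1989).
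\bibitem{GKO} S. Ganesh, P. Koiran and R. Oliveira, Polynomial bounds on degeneration order from commutativity properties of tensor slices, arXiv:2608.10179.
\bibitem{Hu} D. B. Hunter, The positive-definiteness of the complete symmetric functions of even order, \emph{Math. Proc. Cambridge Philos. Soc.} 82 (1977).
\bibitem{BN} A. Ben-Tal and A. Nemirovski, \emph{Lectures on Modern Convex Optimization}, SIAM, 2001.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{He} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983).
\bibitem{Be} G. Bergqvist, Exact probabilities for typical ranks of $2\times2\times2$ and $3\times3\times2$ tensors, \emph{Linear Algebra Appl.} 438 (2013).
\end{thebibliography}

\end{document}
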